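# Neighbor Joining Is Asymptotically Minimax for Learning Trees from Noisy Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a binary tree from noisy measurements of the distances between its $n$ leaves. For independent Gaussian errors, Gascuel and Steel showed that no method reliably recovers every tree at noise level $cw/\sqrt{\ln n}$ with $c>1$, where $w$ is the shortest interior edge length. They left open whether this limit can be attained, and suggested from simulations that neighbor joining attains it. We prove that it does, as does its unweighted variant. More strongly, the worst-case success probability of both algorithms is within $o(1)$ of the best possible at every noise level, including inside the critical window. We also show that exact minimization of the balanced minimum evolution criterion, for which neighbor joining is a greedy heuristic, tolerates strictly less noise.

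## 1 Introduction

Fitting a tree to pairwise dissimilarities is a basic task in hierarchical clustering, phylogenetics and the learning of latent tree models (Choi et al., 2011). One of the most widely used algorithms for it is neighbor joining (Saitou and Nei, 1987; Studier and Keppler, 1988). Like the linkage methods, it repeatedly merges two clusters. Its choice, however, also depends on how far the two clusters are from all the others.

The classical guarantees for neighbor joining are deterministic. Atteson (1999) showed that it returns the correct tree if every distance has error less than half the shortest interior edge length, and that no method tolerates more. Many less accurate methods have the same guarantee, and neighbor joining often succeeds when the condition fails. Mihaescu et al. (2009) obtained weaker sufficient conditions by viewing its selection rule as an aggregate of comparisons on quartets.

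Gascuel and Steel (2016) proposed a statistical alternative. Each distance receives an independent Gaussian error of standard deviation $cw/\sqrt{\ln n}$. The *limiting stochastic safety radius* of a method is the supremum of the values $c$ up to which it recovers every tree with probability tending to one. They proved that the radius is at most $1$ for every method, at least $1/\sqrt2$ for a method based on quartet queries, and at least $1/4$ for neighbor joining. Xi et al. (2015) studied the corresponding question for small trees.

**Motivation.** The simulations of Gascuel and Steel led them to suggest that neighbor joining (NJ) and its unweighted variant (UNJ; Gascuel, 1997) have radius $1$. To our knowledge this has remained open, and no method has been shown to reach the upper bound. The main obstacle is adaptivity. The last merges rely on few clusters and are therefore the noisiest, and the errors themselves determine where in the tree these merges take place. A union bound over their possible locations loses a constant factor.

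**Contribution 1: Optimality of neighbor joining.** We prove that NJ and UNJ have radius exactly $1$. This follows from a formula for their success probability on each tree, valid up to and throughout the critical window. The formula depends only on the pendant subtrees with three leaves. Its worst case matches a bound that holds for all methods, regardless of running time.

**Contribution 2: Separation from balanced minimum evolution.** NJ is a greedy algorithm for the balanced minimum evolution criterion (Gascuel and Steel, 2006), so one might expect better optimization to give better recovery. We show that any method returning a global or local minimizer of this criterion has radius at most $\sqrt3/2$. NJ achieves that constant even for independent sub-Gaussian errors.

## 2 Background

This section defines the algorithms, the noise model and the performance criterion.

### 2.1 Neighbor joining

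Let $\delta$ be a symmetric dissimilarity on a set $X$ of $n$ objects. The algorithm maintains a partition of $X$ into $m$ clusters, with dissimilarities between them. The *score* of two clusters is

$$S(A,B)=\frac{R(A)+R(B)}{m-2}-\delta(A,B),\qquad R(A)=\sum_{K\ne A}\delta(A,K).$$

> **Algorithm 1: Neighbor joining.**
>
> Start from $n$ singleton clusters. While $m\ge4$:
> 1. Join the pair $\{A,B\}$ of highest score, breaking ties by a fixed order.
> 2. For each other cluster $K$, set $\delta(A\cup B,K)=\theta\,\delta(A,K)+(1-\theta)\,\delta(B,K)$.
>
> Attach the last three clusters to one vertex and return the unrooted tree.

NJ uses $\theta=1/2$, and UNJ uses $\theta=|A|/(|A|+|B|)$. The usual presentations also subtract a constant from the new row of dissimilarities. This shifts all scores equally at each later step, so it does not affect the output.

### 2.2 The random errors model

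Let $\mathcal T_n(w)$ be the set of unrooted binary trees with leaf set $X$, positive edge lengths, and interior edge lengths at least $w$. For $T\in\mathcal T_n(w)$ with path metric $d$, we observe

$$\delta(x,y)=d(x,y)+\varepsilon(x,y).$$

The errors are indexed by unordered pairs and are independent with distribution $\mathcal N(0,\sigma^2)$. A method *recovers* $T$ if it returns the leaf-labelled topology of $T$. The parameters $w$ and $\sigma$ may depend on $n$, and Algorithm 1 uses neither.

A *clade* is the set of leaves on one side of an edge. A *pitchfork* is a clade $\tau$ with three leaves. It consists of two sibling leaves $a,a'$ and a third leaf $b$. We write $w_\tau\ge w$ for the length of the edge separating $\{a,a'\}$ from the other leaves. For $n\ge6$ the pitchforks are disjoint, so there are at most $n/3$ of them.

### 2.3 The stochastic safety radius

The worst-case success probability of a method $\mathcal M$ is

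$$p_n(\mathcal M)=\inf_{T\in\mathcal T_n(w)}\mathbf P(\mathcal M\text{ recovers }T).$$

Its limiting stochastic safety radius is the supremum of all $r$ such that $p_n(\mathcal M)\to1$ whenever $\sigma=cw/\sqrt{\ln n}$ with fixed $c<r$.

Let $\bar\Phi$ denote the standard normal upper tail. Our results are expressed through

$$\lambda_n=\frac{2n}{3}\,\bar\Phi\!\left(\frac{\sqrt2\,w}{\sigma}\right).$$

## 3 Exact recovery guarantees

We first compute the success probability of neighbor joining on a given tree. We then compare it with the best possible method and with balanced minimum evolution. All proofs are in the appendix.

### 3.1 Neighbor joining (NJ) and its unweighted variant (UNJ)

**Theorem 1 (Probability of exact recovery by NJ and UNJ).** *Suppose that $\lambda_n=O(1)$. Then, uniformly over $T\in\mathcal T_n(w)$, each of NJ and UNJ recovers $T$ with probability*

$$\exp\left(-2\sum_{\text{pitchforks }\tau}\bar\Phi\!\left(\frac{\sqrt2\,w_\tau}{\sigma}\right)\right)+o(1).$$

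The proof also identifies the event of success. Outside an event of vanishing probability, the algorithm succeeds exactly when every pitchfork satisfies

$$\varepsilon(a,a')<2w_\tau+\min\{\varepsilon(a,b),\varepsilon(a',b)\}.\tag{1}$$

Most wrong merges are excluded by controlling averages of four-point comparisons simultaneously over the clusters that the algorithm could form. Ghoshdastidar et al. (2019) use such a union bound for a quadruplet-based average linkage. Here the relevant partitions correspond to subtrees of $T$, which keeps their number small.

Pitchforks need two further arguments. For the early steps, we use an auxiliary run that is independent of the errors in a given pitchfork comparison. This is a form of leave-one-out analysis (see Abbe et al., 2020).

For the late steps, we show that a pitchfork's survival carries little information about $\varepsilon(a,b)$. A large change in this error can be offset by a very small change in $\varepsilon(a,a')$. The same shifting device underlies the sparse vector technique in differential privacy (Dwork and Roth, 2014).

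The union bound alone gives a weaker constant under weaker assumptions.

**Proposition 1 (Exact recovery under sub-Gaussian errors).** *Suppose that the errors are independent and satisfy $\mathbf E e^{t\varepsilon(x,y)}\le e^{t^2\sigma^2/2}$ for all real $t$. If $\sigma\le cw/\sqrt{\ln n}$ for a fixed $c<\sqrt3/2$, then NJ and UNJ recover $T$ with probability $1-o(1)$, uniformly over $\mathcal T_n(w)$.*

### 3.2 Minimax optimality

We return to Gaussian errors. The next result shows that the failures described by Theorem 1 are unavoidable in the worst case.

**Theorem 2 (NJ and UNJ are asymptotically minimax).** *For every sequence of noise levels, each of*

$$p_n(\mathrm{NJ}),\qquad p_n(\mathrm{UNJ}),\qquad \sup_{\mathcal M}p_n(\mathcal M)$$

*equals $e^{-\lambda_n}+o(1)$. The supremum includes randomized methods that know $w$ and $\sigma$. In particular, NJ and UNJ have limiting stochastic safety radius $1$.*

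The theorem locates the transition more precisely than the radius does. If

$$\frac{w^2}{\sigma^2}=\ln n-\frac12\ln\ln n+s$$

for a fixed real $s$, then the Gaussian tail asymptotics give $\lambda_n\to e^{-s}/(3\sqrt\pi)$. All three probabilities therefore converge to $\exp\left(-e^{-s}/(3\sqrt\pi)\right)$.

### 3.3 Balanced minimum evolution (BME)

The BME length of a topology $T'$ is

$$\ell(T')=\sum_{\{x,y\}}2^{1-e_{T'}(x,y)}\,\delta(x,y),$$

where $e_{T'}(x,y)$ counts the edges between $x$ and $y$ (Pauplin, 2000). A nearest-neighbor interchange swaps two subtrees attached to opposite ends of an interior edge. We call $T'$ a *local minimizer* if no such move decreases $\ell$. Both exact BME and the balanced local search of Desper and Gascuel (2002) return local minimizers.

**Theorem 3 (Suboptimality of BME).** *Let $\sigma=cw/\sqrt{\ln n}$ with fixed $c>\sqrt3/2$. There are trees $T_n\in\mathcal T_n(w)$ such that, with probability $1-o(1)$, $T_n$ is not a local minimizer of the BME length.*

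For $\sqrt3/2<c<1$, NJ thus recovers these trees with probability tending to one, while exact BME does so with probability tending to zero. A local minimizer must pass a noisy four-cluster test at every pitchfork. NJ performs a four-cluster test only once, in its final step.

## 4 Comparison with published simulations

Gascuel and Steel (2016, Table 1) report recovery frequencies over 500 repetitions, with equal interior edge lengths and $\sigma=w/\sqrt{\ln n}$. The table compares their largest instance of each shape with the leading term of Theorem 1.

| Tree shape | $n$ | Pitchforks | Theorem 1 | NJ | UNJ |
|---|---|---|---|---|---|
| Pronged | 810 | 270 | 0.934 | 0.944 | 0.931 |
| Balanced and pronged | 288 | 96 | 0.929 | 0.938 | 0.938 |
| Caterpillar | 270 | 2 | 0.998 | 0.992 | 0.998 |
| Balanced | 384 | 0 | 1 | 0.976 | 0.976 |

On balanced trees they saw no improvement between $n=96$ and $n=384$. They noted that this casts doubt on a radius of $1$, unless convergence is slow. Theorem 1 shows that the success probability on these trees does tend to one.

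## 5 Conclusion

Under independent Gaussian errors, NJ and UNJ attain the optimal stochastic safety radius and the minimax success probability up to $o(1)$. Minimizing the BME length does not attain this radius. Our results concern exact recovery with independent errors. They do not cover the correlated errors that arise when distances are estimated from sequences, or the fraction of edges recovered above the noise threshold.

## Appendix A. Proofs

Throughout, $n$ is large and all estimates are uniform in $T$. "With high probability" means with probability $1-o(1)$. We repeatedly use the bound $\bar\Phi(u)\le e^{-u^2/2}$ for $u\ge0$.

### A.1 Clades, states and the guided run

**Weights.** Every clade $A$ with at least two leaves splits into two child clades $A_1,A_2$. Define a probability vector $\alpha_A$ on $A$ recursively by

$$\alpha_A=\theta\alpha_{A_1}+(1-\theta)\alpha_{A_2},$$

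with $\theta$ as in Algorithm 1. For disjoint clades, set

$$\delta(A,B)=\sum_{x\in A,\,y\in B}\alpha_A(x)\alpha_B(y)\delta(x,y),$$

and extend $d$ and $\varepsilon$ in the same way. These are the dissimilarities that the algorithm computes as long as it makes no mistake.

Put $q_A=\|\alpha_A\|_2^2\le1$, so that $\varepsilon(A,B)$ has variance $q_Aq_B\sigma^2$. Within a fixed partition into clades, these variables are independent for distinct pairs. We have

$$q_A\le\frac12\ \text{ if }|A|\ge2,\qquad q_A\le\frac38\ \text{ if }|A|\ge3,\qquad q_A\le\frac13+\frac{2}{3|A|^2}.\tag{2}$$

For UNJ, these bounds follow from $q_A=1/|A|$. For NJ, the first two follow from $q_A=(q_{A_1}+q_{A_2})/4$. For the third, iterate this identity along a path to a leaf of depth $h\ge\log_2|A|$, which gives $q_A\le\sum_{j=1}^h4^{-j}+4^{-h}$.

**States.** Deleting a connected set of $m-2$ interior vertices from $T$ partitions its leaves into $m$ clades. We call such a partition a *state*, and its parts *clusters*.

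A connected set of $k$ vertices can be traversed by a walk of length $2(k-1)$, and all degrees are at most three. Hence there are at most $n9^m$ states with $m$ clusters.

Collapsing each cluster to a leaf gives a binary tree on $m$ leaves. The values $d(A,B)$ form a path metric on this tree, with interior edge lengths inherited from $T$. A *cherry* of the state is a pair of clusters attached to the same vertex.

The singleton partition is a state, and joining a cherry produces another state. Joining any other pair when $m\ge4$ creates a split that is not in $T$.

**The guided run.** The *guided run* is Algorithm 1 with each choice restricted to cherries. It always returns $T$. In a given state, a *threat* is a non-cherry pair whose score is at least that of every cherry.

If the guided run meets no threat, Algorithm 1 coincides with it and recovers $T$. If it meets a pair whose score strictly exceeds that of every cherry, Algorithm 1 fails at that step or earlier.

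### A.2 Margins of wrong merges

Fix a state with $m\ge4$ clusters and a non-cherry pair $\{I,J\}$. Let $v_1,\dots,v_r$, with $r\ge2$, be the interior vertices on the path from $I$ to $J$ in the collapsed tree. Let $n_k$ count the clusters in the subtree hanging off this path at $v_k$, so that $\sum_kn_k=m-2$.

**Expected scores.** We use the edge-by-edge calculation familiar from consistency proofs for NJ (see Atteson, 1999). An edge $e$ of length $w_e$ contributes $2w_e$ to $(m-2)\mathbf ES(A,B)$ if it separates $A$ and $B$. Otherwise it contributes $2b_ew_e$, where $b_e$ counts the clusters on the side away from $A$ and $B$. In particular, pendant edges contribute equally to all scores.

Suppose that $n_1\le(m-2)/2$. If $n_1=1$, let $C$ be the cherry $\{I,I'\}$ at $v_1$. Otherwise let $C$ be a fixed cherry in the subtree hanging at $v_1$. Subtracting the contributions gives

$$\mathbf ES(C)-\mathbf ES(I,J)=\frac{2}{m-2}\left[\sum_{k=1}^{r-1}w_{v_kv_{k+1}}(n_{k+1}+\dots+n_r)+\sum_e w_e(m-2s_e)\right].\tag{3}$$

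The second sum runs over the edges from $v_1$ to the vertex of $C$, and $s_e\le n_1$ counts the clusters below $e$. It is empty if $n_1=1$. Otherwise its terms are positive, and the last one has $s_e=2$.

**Lemma 1 (Distant pairs have low scores).** *Some cherry has expected score at least $\mathbf ES(I,J)+(r-1)w$.*

*Proof.* Orient the path so that $n_1\le n_r$. If $n_r>(m-2)/2$, the first sum in (3) is at least $(r-1)(m-2)w/2$. Otherwise (3) applies at both ends of the path. The two first sums then total at least $(r-1)(m-2)w$, so one of them satisfies the same bound. ∎

**Score differences.** For distinct clusters $I,I',J$, expanding the scores gives

$$\begin{aligned}G(I,I';J)&:=\frac{m-2}{m-3}\big(S(I,I')-S(I,J)\big)\\&=\delta(I,J)-\delta(I,I')+\frac1{m-3}\sum_{K\ne I,I',J}\big(\delta(I',K)-\delta(J,K)\big).\end{aligned}\tag{4}$$

Its variance is $v\sigma^2$, where

$$v=(q_{I'}+q_J)(q_I+\kappa),\qquad \kappa=\frac{\sum_{K\ne I,I',J}q_K}{(m-3)^2}\le\frac1{m-3}.\tag{5}$$

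We now assign to $\{I,J\}$ a *margin* $\Gamma$. This is a linear function of $\delta$, determined by the state and the pair, such that $\Gamma\le0$ whenever the pair is a threat. We also single out a *local term* $L$ of its noise. Up to reversing the path, there are four types.

**Type A: $2\le n_1\le(m-2)/2$.** Write $C=\{A,A'\}$ and $y=1/(m-4)$. Define

$$\begin{aligned}\Gamma&=\frac{m-2}{m-4}\big(S(A,A')-S(I,J)\big)\\&=\delta(I,J)-\delta(A,A')+y\sum_K\big(\delta(A,K)+\delta(A',K)-\delta(I,K)-\delta(J,K)\big),\end{aligned}$$

where $K$ ranges over the other $m-4$ clusters. The bracket in (3) is at least $w\big((m-2)/2+m-4\big)$. Hence

$$\mathbf E\Gamma\ge(3+2y)w,\qquad \operatorname{Var}\Gamma\le(2+4y)\sigma^2.$$

Set $L=\varepsilon(I,J)-\varepsilon(A,A')$.

If neither orientation has type A, we may assume that $n_1=1$ and that either $n_r=1$ or $n_r>(m-2)/2$.

**Type B: $r\ge3$ and $n_1=n_r=1$.** Let $\{I,I'\}$ and $\{J,J'\}$ be the two end cherries, and put $y=1/(m-3)$. Define

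$$\Gamma=\tfrac12\big(G(I,I';J)+G(J,J';I)\big).$$

By (3), $\mathbf E\Gamma\ge2(1+y)w$. The coefficient of $\delta(I,J)$ is $1$, that of each cherry is $-(1+y)/2$, and that of $\delta(I',J')$ is $y$. Another $4(m-4)$ pairs have coefficient $\pm y/2$. Therefore

$$\operatorname{Var}\Gamma\le\tfrac12(1+y)(3+y)\sigma^2.$$

Set $L=\varepsilon(I,J)-\frac12\varepsilon(I,I')-\frac12\varepsilon(J,J')$.

**Type C: $r\ge3$, $n_1=1$ and $n_r>(m-2)/2$.** Take $\Gamma=G(I,I';J)$ and $L=\varepsilon(I,J)-\varepsilon(I,I')$. Since $m\ge5$, equations (3) and (5) give

$$\mathbf E\Gamma\ge2w\left(1+\frac{n_r}{m-3}\right)\ge3w,\qquad\operatorname{Var}\Gamma\le3\sigma^2.$$

**Type D: $r=2$ and $n_1=1$.** Take $\Gamma$ and $L$ as in type C. Now $\mathbf E\Gamma=2w_{v_1v_2}\ge2w$.

When $m=4$, every non-cherry pair has type D, with

$$\Gamma=\delta(I,J)+\delta(I',K)-\delta(I,I')-\delta(J,K).$$

The symmetries of this expression allow any of the four clusters to play the role of $K$. We always label them so that $K$ is a largest cluster.

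The bounds above imply

$$\frac{(\mathbf E\Gamma)^2}{2\operatorname{Var}\Gamma}\ge\frac43\,\frac{w^2}{\sigma^2}\qquad\text{for types A, B and C}.\tag{6}$$

A *pitchfork margin* is a margin of type D in which $I,I',J$ are all single leaves. These three leaves then form a pitchfork of $T$.

### A.3 Excluding threats outside pitchforks

In Sections A.3 and A.4 we assume $\lambda_n=O(1)$ and write $z=\sqrt2w/\sigma$. The assumption implies

$$w^2/\sigma^2\ge(1-o(1))\ln n.\tag{7}$$

It also implies, uniformly in $u$ and $u'$, that

$$|\bar\Phi(u')-\bar\Phi(u)|=o(1/n)\qquad\text{if }u\ge z\text{ and }|u'/u-1|\le(\ln n)^{-2}.\tag{8}$$

Indeed, both tails are at most $n^{-2+o(1)}$ if $u^2\ge4\ln n$. Otherwise, the normal density at $u\ge1$ is at most $2u\bar\Phi(u)$, and it changes by a factor $1+o(1)$ between $u$ and $u'$. The difference is then $O\big(u^2(\ln n)^{-2}\bar\Phi(u)\big)=O(1/(n\ln n))$.

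Let $M=\lceil\sqrt{\ln n}\rceil$.

**Lemma 2 (Reduction to pitchforks).** *With high probability, the following hold simultaneously in all states.*

1. *All errors have absolute value at most $3w$.*
2. *If $m>M$, every margin satisfies $|\Gamma-\mathbf E\Gamma-L|\le w/100$.*
3. *The margin of every threat is a pitchfork margin.*

*Proof.* **We first control the errors and the row sums.** By (7), statement 1 fails for the leaf errors with probability at most $n^{2-9/2+o(1)}$. It extends to cluster errors because these are convex combinations.

For a cluster $A$ in a fixed state, $\sum_{K\ne A}\varepsilon(A,K)$ has variance at most $m\sigma^2$. The probability that some such sum with $m>M$ exceeds $mw/1000$ in absolute value is therefore at most

$$\sum_{m>M}2mn9^m\exp\left(-\frac{mw^2}{2\cdot10^6\,\sigma^2}\right)=o(1).$$

The remainder $\Gamma-\mathbf E\Gamma-L$ is a combination of at most four row sums. Each has at most three terms removed and a coefficient of absolute value at most $1/(m-4)$. This proves statement 2.

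**We next treat states with $m>M$.** By statement 1, every score is within $12w$ of its mean. Lemma 1 then shows that every threat has $r\le25$.

Since $T$ has bounded degree, only $O(n)$ pairs of clades $I,J$ are this close. The pair determines $I'$ and $J'$ when they are used. In type A there are a further $O(n)$ choices of $\{A,A'\}$. Across all states, the local terms to consider are thus as follows.

| Type | Lower bound on $\mathbf E\Gamma$ | Upper bound on $\operatorname{Var}L$ | Number of local terms |
|---|---|---|---|
| A or C | $3w$ | $2\sigma^2$ | $O(n^2)$ |
| B, or D without pitchfork margins | $2w$ | $\frac32\sigma^2$ | $O(n)$ |

By statement 2, a threat requires $L\le-2.99w$ in the first row and $L\le-1.99w$ in the second. The total probability is at most

$$n^{2-2.99^2/4+o(1)}+n^{1-1.99^2/3+o(1)}=o(1).$$

**We now treat states with $m\le M$.** These have $n^{1+o(1)}$ margins in total. By (6) and (7), all those of types A, B and C are positive with high probability. The same holds for margins of type D with $v\le2-\gamma$, for any fixed $\gamma>0$, since

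$$\mathbf P(\Gamma\le0)\le\exp\left(-\frac{2w^2}{v\sigma^2}\right).$$

Consider a margin of type D that is not a pitchfork margin. Then $q_*=\min\{q_I,q_{I'},q_J\}\le1/2$. Equation (5) and the inequality $2(q_*+\kappa)\le(1+q_*)(1+\kappa)$ give

$$v\le(1+q_*)(1+\kappa).\tag{9}$$

Let $H$ be a largest cluster, with $H=K$ when $m=4$. It has at least $n/M$ leaves, so $q_H\le3/8$. In each of the following cases, $v\le1.9$.

- If $m\ge7$, then $v\le\frac32\cdot\frac54$.
- If $m=6$, then $v\le\frac{11}8\cdot\frac43$ when $H\in\{I,I',J\}$, and $v\le\frac32\cdot\frac{91}{72}$ otherwise.
- If $m=5$ and two clusters have at least three leaves, then zero, one or both of them belong to $\{I,I',J\}$. The respective bounds are $\frac32\cdot\frac{19}{16}$, $\frac{11}8\cdot\frac{43}{32}$ and, directly from (5), $\frac{11}8\cdot\frac78$.
- If $m=4$ and two clusters have at least three leaves, then $v\le(11/8)^2$.

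**It remains to treat $m\le5$ when every cluster other than $H$ has at most two leaves.** Here $3\le|X\setminus H|\le8$, and (9) and (2) give

$$v\le\frac32\left(1+\max\left\{q_H,\frac{1+q_H}4\right\}\right)\le2+O(n^{-2}).\tag{10}$$

Fix an integer $h\ge9$. If $q_H\le\frac13-4^{-h-1}$, then $v$ is bounded away from $2$ and the preceding union bound applies. This covers UNJ entirely.

For NJ, we claim that at most $9n/h$ choices of $H$ remain. Put $H_0=H$, let $H_j$ be a larger child of $H_{j-1}$, and let $B_j$ be the other child. Then

$$q_H=\sum_{j=1}^h4^{-j}q_{B_j}+4^{-h}q_{H_h},\qquad q_{H_h}\le\tfrac13+o(1).$$

If some $B_j$ had two or more leaves, this would give $q_H\le\frac13-\frac12 4^{-h}+o(1)$. So for each remaining $H$, all of $B_1,\dots,B_h$ are single leaves.

The clade $X\setminus H_h$ therefore has between $h$ and $h+8$ leaves. It determines $H$, because removing its single-leaf child $h$ times in succession leaves $X\setminus H$. For large $n$, clades in this size range are nested or disjoint. None contains two disjoint ones, and a nested chain has at most nine members. There are thus at most $9n/h$ of them, which proves the claim.

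Each remaining $H$ accounts for a number of margins bounded by an absolute constant. By (10) and (8), each of these is nonpositive with probability at most $\bar\Phi(z)+o(1/n)$. Their total contribution is $O(\lambda_n/h)+o(1)$. Letting first $n$ and then $h$ tend to infinity proves statement 3. ∎

### A.4 Analysis of pitchforks

Let $\tau=\{a,a',b\}$ be a pitchfork. In any state in which its leaves are still singleton clusters, (4) reads

$$G(a,a';b)=U_{\tau,a}+V_{\tau,a},$$

where

$$U_{\tau,a}=2w_\tau+\varepsilon(a,b)-\varepsilon(a,a'),\qquad V_{\tau,a}=\frac1{m-3}\sum_{K\ne a,a',b}\big(\varepsilon(a',K)-\varepsilon(b,K)\big).$$

Only $V_{\tau,a}$ depends on the state. Every statement below also applies with $a$ and $a'$ exchanged.

As long as $a$ and $a'$ are unjoined and $m\ge5$, the only cherry that meets $\tau$ is $\{a,a'\}$. Put $M_1=\lceil(\ln n)^5\rceil$. We say that $\tau$ *survives* if $a$ and $a'$ are still unjoined when the guided run reaches $M_1$ clusters.

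**Lemma 3 (Early steps).** *With high probability, every pitchfork margin in a state of the guided run with $m>M_1$ satisfies $|V_{\tau,a}|\le w/(\ln n)^2$.*

*Proof.* Fix $\tau$. Consider an auxiliary run that, while $m\ge5$, joins the best cherry other than $\{a,a'\}$. Such a cherry always exists. This run agrees with the guided run until the latter joins $a$ and $a'$.

The scores used by the auxiliary run depend only on errors between leaves outside $\tau$ and on the sums

$$\varepsilon(a,y)+\varepsilon(a',y)+\varepsilon(b,y),\qquad y\notin\tau.$$

The differences $\varepsilon(a',y)-\varepsilon(b,y)$ are uncorrelated with all these variables. By joint Gaussianity, they are independent of the entire auxiliary run.

Conditionally on that run, the value of $V_{\tau,a}$ in its state with $m$ clusters is therefore centered Gaussian with variance at most $2\sigma^2/(m-3)$. For $m>M_1$, it exceeds $w/(\ln n)^2$ in absolute value with probability $\exp(-\Omega((\ln n)^2))$. A union bound over the $O(n^2)$ choices of $(\tau,a,m)$ completes the proof. ∎

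**Lemma 4 (Late steps).** *With high probability, every surviving pitchfork has $U_{\tau,a}>0$, and all its pitchfork margins are positive in all states.*

*Proof.* **We first show that surviving pitchforks have $\varepsilon(a,b)>-w/10$.** Let $E_\tau$ be the set of error vectors for which $\tau$ survives. Define a vector $\Delta$ whose only nonzero entries are

$$\Delta(a,b)=\frac w{10},\qquad\Delta(a,a')=\frac{w}{10(M_1-4)}.$$

Take $\varepsilon\in E_\tau$ and a state of its guided run with $m>M_1$. Adding $\Delta$ changes the score of $\{a,a'\}$ by

$$\frac{\Delta(a,b)+2\Delta(a,a')}{m-2}-\Delta(a,a')=\frac{w}{10(m-2)}\left(1-\frac{m-4}{M_1-4}\right)<0.$$

The scores of all other cherries are unchanged. Since $\{a,a'\}$ was not selected, induction over the steps shows that the guided run is unchanged until it reaches $M_1$ clusters. Hence

$$E_\tau+\Delta\subseteq E_\tau.\tag{11}$$

Let $f$ be the joint density of the errors, and define

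$$F_{\tau,a}=E_\tau\cap\{\varepsilon(a,b)\le-w/10,\ \varepsilon(a,a')\le3w\}.$$

On this set, (7) gives

$$\frac{f(\varepsilon)}{f(\varepsilon+\Delta)}=\exp\left(\frac{2\langle\varepsilon,\Delta\rangle+\|\Delta\|^2}{2\sigma^2}\right)\le\exp\left(-\frac{(1-o(1))w^2}{200\sigma^2}\right)\le n^{-1/300}.$$

Integrating over $F_{\tau,a}$ and using (11), we obtain $\mathbf P(F_{\tau,a})\le n^{-1/300}\mathbf P(E_\tau)$. At most $M_1$ pitchforks survive in any run, so

$$\sum_{\tau,a}\mathbf P(F_{\tau,a})\le2n^{-1/300}\sum_\tau\mathbf P(E_\tau)\le2M_1n^{-1/300}=o(1).$$

Together with statement 1 of Lemma 2, this proves the claim.

**We now deduce that the margins are positive.** There are at most $n/2$ pairs of sibling leaves. By (7), with high probability all of them have $\varepsilon(a,a')\le1.5w$. Every surviving pitchfork then has $U_{\tau,a}\ge0.4w$. By statement 2 of Lemma 2, its margins are positive whenever $m>M$.

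For $m\le M$, a largest cluster $H$ lies outside the pitchfork and has $q_H\le\frac13+o(1)$. We have $\kappa=q_H$ if $m=4$, $\kappa\le(1+q_H)/4$ if $m=5$, and $\kappa\le1/3$ otherwise. Thus

$$\kappa\le\tfrac13+o(1).\tag{12}$$

In each fixed state, $G(a,a';b)-\varepsilon(a,b)$ consequently has mean at least $2w$ and variance $(1+2\kappa)\sigma^2\le1.75\sigma^2$. There are $n^{1+o(1)}$ such variables over all pitchforks, surviving or not. The probability that any of them is at most $w/10$ is bounded by

$$n^{1-1.9^2/3.5+o(1)}=o(1).$$

For a surviving pitchfork, adding back $\varepsilon(a,b)>-w/10$ leaves a positive margin. ∎

### A.5 Analysis of NJ and UNJ

**Proof of Theorem 1.** The variable $U_{\tau,a}$ has distribution $\mathcal N(2w_\tau,2\sigma^2)$. By (8) and a union bound, with high probability

$$|U_{\tau,a}|>w/(\ln n)^2\qquad\text{for all }\tau,a.\tag{13}$$

We work on the event where (13) and the conclusions of Lemmas 2–4 hold.

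**Suppose that every $U_{\tau,a}$ is positive.** Pitchfork margins along the guided run are positive for $m>M_1$, by (13) and Lemma 3. For $m\le M_1$ they belong to surviving pitchforks, and are positive by Lemma 4. By Lemma 2 the guided run meets no threat, so the algorithm recovers $T$.

**Suppose that some $U_{\tau,a}$ is negative.** By Lemma 4, $\tau$ does not survive. The guided run therefore joins $\{a,a'\}$ in a state with $m>M_1$. In that state, (13) and Lemma 3 give $G(a,a';b)<0$. The pair $\{a,b\}$ has a strictly higher score than the best cherry, so the algorithm fails.

**It remains to compute the probability of (1).** Put $z_\tau=\sqrt2w_\tau/\sigma$ and

$$g(z_\tau)=\mathbf P\big(\min\{U_{\tau,a},U_{\tau,a'}\}\le0\big).$$

Each of the two variables is nonpositive with probability $\bar\Phi(z_\tau)$. Their sum has mean $4w_\tau$ and variance $6\sigma^2$. By inclusion–exclusion,

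$$2\bar\Phi(u)-\bar\Phi(2u/\sqrt3)\le g(u)\le2\bar\Phi(u),$$

so $g(u)\sim2\bar\Phi(u)$ as $u\to\infty$.

Distinct pitchforks involve disjoint sets of errors in (1). The success probability is therefore $\prod_\tau(1-g(z_\tau))+o(1)$. The stated formula follows because $z_\tau\ge z\to\infty$ and $2\sum_\tau\bar\Phi(z_\tau)\le\lambda_n=O(1)$. ∎

**Proof of Proposition 1.** A linear combination of independent sub-Gaussian errors satisfies the tail bound $\exp(-t^2/(2s^2))$, where $s^2$ is the variance it would have in the Gaussian model. The first two steps in the proof of Lemma 2, and its treatment of types A–C for $m\le M$, use only this bound and (7). Only type D needs further attention.

For $m>M$, there are $O(n)$ local terms of type D, each with variance proxy at most $2\sigma^2$. The probability that one of them is at most $-1.99w$ is $O\big(n^{1-1.99^2/(4c^2)}\big)=o(1)$.

For $m\le M$, the case analysis in Lemma 2 gives $v\le2+o(1)$ for margins that are not pitchfork margins. For pitchfork margins, (12) gives $v=2(1+\kappa)\le\frac83+o(1)$. The probability that any of these margins is nonpositive is at most $n^{1-3/(4c^2)+o(1)}=o(1)$. ∎

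### A.6 The minimax bound

**Proof of Theorem 2.** We use the pronged trees of Gascuel and Steel (2016), allowing all three resolutions of each pitchfork instead of two.

Fix a tree with $k=\lfloor n/3\rfloor$ pitchforks and all interior edge lengths equal to $w$. In each pitchfork, give the two sibling leaves pendant edges of length $w$, and the third leaf a pendant edge of length $2w$. Independently in each pitchfork, choose uniformly which of its three labels is assigned to the third leaf. This gives $3^k$ distinct, equally likely topologies.

The three leaves of a pitchfork are equidistant from its root. Hence the choice affects only the distances within that pitchfork, which are $2w$ for the siblings and $4w$ for the other two pairs.

The posterior distribution therefore factorizes over pitchforks. In each one, its mode declares the pair with the smallest observed distance to be siblings, which is correct with probability $1-g(z)$ for $z=\sqrt2w/\sigma$. The posterior mode maximizes the average success probability, so

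$$\sup_{\mathcal M}p_n(\mathcal M)\le(1-g(z))^{\lfloor n/3\rfloor}.\tag{14}$$

By passing to subsequences, it suffices to consider two cases.

- If $\lambda_n\to\infty$, the right side of (14) tends to zero because $g(z)\ge\bar\Phi(z)$. So does $e^{-\lambda_n}$.
- If $\lambda_n=O(1)$, the right side is $e^{-\lambda_n}+o(1)$. Theorem 1 gives the matching lower bound for NJ and UNJ, since every tree has at most $n/3$ pitchforks.

Finally, let $\sigma=cw/\sqrt{\ln n}$. Then $\lambda_n=\Theta\big(n^{1-1/c^2}/\sqrt{\ln n}\big)$, which tends to zero for $c\le1$ and to infinity for $c>1$. The radius is therefore $1$. ∎

### A.7 Analysis of BME

**Proof of Theorem 3.** Put $h=\lfloor\ln n\rfloor$ and $k=\lfloor n/h\rfloor$. Let $T_n$ contain $k$ disjoint pendant caterpillars, each built from a pitchfork by attaching $h-3$ further leaves one at a time above it. Complete the tree arbitrarily and give all edges length $w$.

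For one of these pitchforks $\tau=\{a,a',b\}$, let $H=X\setminus\tau$, with the NJ weights $\alpha_H$. Exchanging $a'$ and $b$ is a nearest-neighbor interchange. By the definition of $\ell$, it changes the BME length by $Y_\tau/4$, where

$$Y_\tau=\delta(a,b)-\delta(a,a')+\delta(a',H)-\delta(b,H).$$

The other leaves of the same caterpillar have weights $2^{-1},\dots,2^{-(h-3)}$ in $H$. All remaining leaves have total weight $2^{-(h-3)}$. Thus $q_H=\frac13+o(1)$, and

$$\mathbf EY_\tau=2w,\qquad\operatorname{Var}Y_\tau=\left(\tfrac83+o(1)\right)\sigma^2.$$

The variables for two different caterpillars share only four errors. Each of these has a coefficient of absolute value at most $2^{-(h-3)}$ in both variables. All pairwise correlations are therefore at most some $\rho_n\ge0$ with $\rho_n\to0$.

Slepian's inequality (Slepian, 1962) states that, for centered Gaussian variables of unit variance, increasing the correlations makes the maximum stochastically smaller. The maximum of the $k$ variables $(2w-Y_\tau)/\sqrt{\operatorname{Var}Y_\tau}$ hence stochastically dominates

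$$\sqrt{\rho_n}\,Z_0+\sqrt{1-\rho_n}\,\max_{1\le j\le k}Z_j,$$

where the $Z_j$ are independent standard normal variables. This quantity is $(1+o(1))\sqrt{2\ln n}$ in probability. With high probability,

$$\min_\tau Y_\tau\le\left(2-\frac{4c}{\sqrt3}+o(1)\right)w<0.$$

Some interchange then strictly decreases the BME length of $T_n$. ∎
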